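# On the limits of sampling and preconditioning for linear systems: Lower bounds and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a solver for $Ax=b$ can gain from information computed in advance, such as a sampling distribution or a preconditioner. The solver may store $L$ bits that depend *arbitrarily* on the $n\times n$ matrix $A$, together with $cn^2$ exact linear measurements of $A$, where $c$ is a small constant. It is charged only for the further adaptive linear measurements needed for a right-hand side. This model covers matrix-vector products and the two-sided sketches of pseudoinverse-free randomized methods. For large $n$, $1\le L\le cn^2$ and relative residual $\varepsilon\le1/n$, we prove that the optimal cost on complex Gaussian matrices and on nearly square real Wishart matrices is $n^2\min\{1,\log(1/\varepsilon)/\sqrt L\}$, up to a factor $O(\sqrt{\log n})$. The upper bound combines the heavy ball method with one stored block of an inverse. For matrices with condition number at most $\kappa$, where $\kappa$ lies between a large constant and $n/\log n$, we prove that no choice of $n^2/\kappa^2$ stored bits improves the worst-case order $n\min\{n,\kappa\log(1/\varepsilon)\}$. The same holds for positive definite matrices with $\sqrt\kappa$ in place of $\kappa$. The lower bounds follow from a large deviation theorem for adaptive algorithms.

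## 1. Introduction

A randomized iterative solver usually has two stages. The first examines the matrix and produces sampling probabilities, stepsizes, and perhaps a preconditioner. The second iterates and reads a small sketch of the matrix at each step. This paper asks how much the first stage can help the second.

Consider a nonsingular system
$$Ax=b,\qquad A\in\mathbb R^{n\times n}.$$
Following the randomized Kaczmarz method [22] and the sketch-and-project method [13], Han and Xie [15] introduced the pseudoinverse-free iteration
$$x^{k+1}=x^k-\alpha T_1T_2^\top A^\top S_1S_2^\top(Ax^k-b)+\omega(x^k-x^{k-1}).\tag{1}$$
Here $S_1,S_2\in\mathbb R^{n\times p}$ and $T_1,T_2\in\mathbb R^{n\times s}$ are random, and the last term is Polyak's heavy ball momentum [18]. Under an unbiasedness assumption they proved linear convergence bounds, including an accelerated rate for the expected iterate. They also proposed the study of more general sampling matrices.

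Without that assumption, $S_1S_2^\top$ and $T_1T_2^\top$ are arbitrary random preconditioners, and their distribution may depend on $A$. The choice $T_1T_2^\top=(A^\top A)^{-1}$, $S_1S_2^\top=I$, $\alpha=1$ converges in one step, but takes about $n^2$ numbers to describe. The natural question is therefore: *how fast can a method be if its design is described by $L$ bits?*

**The cost of an iteration.** A *linear measurement* of $A$ is a number $\operatorname{Tr}(M^\top A)$, with $M$ chosen by the algorithm. One step of (1) uses $p$ measurements to form $v=S_2^\top(Ax^k-b)$ and $s$ more to form $T_2^\top A^\top(S_1v)$. A product with $A$ or $A^\top$ uses $n$ measurements. We count measurements and allow unlimited computation and memory.

### 1.1. Our contribution

Throughout, $n$ is large and the first stage may also take $cn^2$ exact measurements free of charge.

1. We determine the value of $L\le cn^2$ stored bits on complex Gaussian and nearly square real Wishart matrices. For $\varepsilon\le1/n$, the optimal cost per solve is $n^2\min\{1,\log(1/\varepsilon)/\sqrt L\}$, up to a factor $O(\sqrt{\log n})$ (Corollary 4.2).
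2. We show that stored information cannot improve the worst case until there is a large amount of it. Let $\chi=\kappa$ for general matrices and $\chi=\sqrt\kappa$ for positive definite ones. If $\chi_0\le\chi\le n/\log n$, $\varepsilon\le1/2$ and $L\le n^2/\chi^2$, then either the plain heavy ball method or reading the whole matrix is optimal up to a constant (Theorem 3.4).
3. We derive both lower bounds from one estimate. On the two random ensembles, with a Gaussian right-hand side, an algorithm making $\delta n^2$ measurements reaches residual $e^{-C_0t}$ with probability at most $e^{-t^2}$, for $1\le t\le\delta n$ (Theorem 3.1).

### 1.2. Related work

The study of optimal solvers under restricted information goes back at least to the work surveyed by Traub and Woźniakowski [23]. For randomized algorithms, Braverman, Hazan, Simchowitz and Woodworth [5] showed that the smallest eigenvalue of a Wishart matrix remains uncertain after $cn$ matrix-vector products. Our proofs also exploit uncertainty at the bottom of the spectrum.

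The closest result is due to Dereziński, Epperly and Meyer [8]. They proved that $\Omega(\kappa\log(1/\varepsilon))$ products are necessary in sufficiently high dimension, and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ in the positive definite case. Shamir [21] gave a short proof for general matrices. Wu and Fang [26] obtained a nearly linear bound when $\kappa$ is of order $n$. Bilinear measurements were studied by Rashtchian, Woodruff and Zhu [20]. Kacham and Woodruff [16] bounded the number of adaptive rounds of general linear measurements needed for low-rank recovery. To our knowledge, none of these bounds allows arbitrary stored information about the matrix. On the algorithmic side, sketched preconditioners give large gains when only a few singular values are large; see Dereziński and Sidford [9].

Several of our tools are borrowed. Trade-offs between advice and queries are classical in complexity theory [27], as is the step of guessing the advice [1]. Iterative refinement is used for lower bounds in [8]. Lemma A.3 is a nonconvex version of the rank reduction of Barvinok [4] and Pataki [17]. Lemma A.4 uses the pairing of principal curvatures of complex submanifolds [3, 14]. The packing argument in Lemma A.5 is Dudley's [10]. Algorithm 1 is a form of the capacitance matrix method [6].

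### 1.3. Organization

Section 2 defines the model and collects basic facts. Section 3 states the lower bounds, and Section 4 gives the matching method. Section 5 applies the results to particular iterations, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Notation and preliminaries

We work over $\mathbb R$ or $\mathbb C$ and put $\langle M,A\rangle=\operatorname{Tr}(M^*A)$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. We write $\Pi_V$ for the orthogonal projection onto $V$ and $\mathbb S^n$ for the real symmetric matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large $n$" means that $n$ exceeds an absolute constant.

An *algorithm* is a Borel measurable randomized procedure. It knows $b$, chooses matrices $M$ adaptively, and receives the exact values $\langle M,A\rangle$.

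**Definition 2.1.** An *$(L,q_0,q)$-solver* has two stages.

- The setup receives a string in $\{0,1\}^L$ that is an arbitrary Borel function of $A$. It then makes at most $q_0$ adaptive measurements, deterministically.
- The solve stage receives $b$ and all the setup data. It makes at most $q$ further adaptive measurements, possibly at random, and outputs $x$.

The solver is *$\varepsilon$-accurate on $A$* if, for every $b$, it achieves $\|Ax-b\|\le\varepsilon\|b\|$ with probability at least $1/2$.

Let $\mathcal W_{n,a}$ be the law on positive definite matrices in $\mathbb S^n$ with density proportional to $(\det A)^ae^{-\operatorname{Tr}A}$. If $2a$ is an integer, this is the law of $\frac12\Gamma^\top\Gamma$ for a real $(n+1+2a)\times n$ standard Gaussian matrix $\Gamma$. We use two ensembles.

- **Gaussian case.** The matrix $A\in\mathbb C^{n\times n}$ has independent entries with density $\pi^{-1}e^{-|z|^2}$. We put $H=AA^*$.
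- **Wishart case.** Here $A\sim\mathcal W_{n,a_0}$, where $a_0$ is an absolute integer fixed in Section A.3. We put $H=A$.

By Gram–Schmidt and padding, we may assume that an algorithm uses exactly $q$ orthonormal matrices $M_1,\dots,M_q$, which are symmetric in the Wishart case. Let $V$ be their span. Let $\mathcal F$ be generated by $b$, the algorithm's random seed and the answers.

**Lemma 2.2.** *Suppose $A$ has density $f$ and is independent of $b$ and the seed. Given $\mathcal F$, the matrix $A$ has density proportional to $f$ on $\Pi_VA+V^\perp$. In the Gaussian case, the answers are independent standard complex Gaussians.*

This follows from Fubini's theorem by induction on $q$, since each $M_i$ is determined by the preceding history.

**Lemma 2.3.**

(a) *Let $\Gamma$ be a $k\times(k+d)$ standard complex Gaussian matrix and let $1\le h\le k$. The sum of the $h$ smallest eigenvalues of $\Gamma\Gamma^*$ is at most $y$ with probability at most*
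$$\left(\frac{2e^2(k+d)y}{h(h+d)^2}\right)^{h(h+d)}.$$

(b) *Let $A\sim\mathcal W_{n,a}$ with $1\le a\le n$. Write $A=\lambda uu^\top+A'$, where $(\lambda,u)$ is the smallest eigenpair and $A'$ acts on $u^\perp$. With $du$ the uniform probability measure on directions, the law of $(\lambda,u,A')$ is bounded above by the measure*
$$(Cn/a^2)^{a+1}\,\lambda^a\,d\lambda\;du\;\mathcal W_{n-1,a+1}(dA').$$

(c) *In both cases, for large $n$ and all $y\ge0$, the spectrum of $H$ lies in $[y,y+25n]$ with probability at least $0.99e^{-ny}$.*

The last lemma is a standard form of Polyak's estimate.

**Lemma 2.4.** *Let $K$ be Hermitian with spectrum in $[\Lambda/\chi^2,\Lambda]$, where $\Lambda>0$ and $\chi\ge2$. Starting from $y^0=y^1=0$, set*
$$y^{k+1}=y^k-\Lambda^{-1}(Ky^k-f)+(1-1/\chi)^2(y^k-y^{k-1}).\tag{2}$$
*Then $y^k=(I-e_k(K))K^{-1}f$ for a polynomial $e_k$ with $\|e_k(K)\|\le(2+2k/\chi)e^{-k/\chi}$.*

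## 3. Lower bounds for linear systems

### 3.1. Large deviations of the residual

We begin with algorithms that store nothing. For the applications, we need to control very unlikely successes.

**Theorem 3.1.** *There are absolute constants $\delta,C_0>0$ with the following property. In either case, let $b$ be a standard Gaussian vector independent of $A$. If an algorithm makes at most $\delta n^2$ measurements and outputs $x$, then*
$$\mathbb P\big(\|Ax-b\|\le e^{-C_0t}\big)\le e^{-t^2}\qquad\text{for all }1\le t\le\delta n.$$

**Remark 3.2.** The exponent has the right order for $\log n\le t\le cn$. Take $\chi$ to be a small multiple of $n/t$. By Lemma 2.3(c), the spectrum of $H$ lies in a known interval with endpoint ratio at most $\chi^2$ with probability $e^{-O(t^2)}$. On this event, for typical $b$, iteration (2) reaches the stated residual within the budget.

The proof shows that, given the answers, $A$ retains nearly its prior probability of being close to a matrix of corank $h\asymp t$. The loss is a factor $e^{O(h^2)}$. Near such a matrix, a residual $\epsilon$ forces $h$ independent coordinates of $b$ to be at most about $\epsilon$. Comparing the two probabilities gives $\epsilon\ge e^{-O(h)}$.

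### 3.2. Solvers with stored information

**Theorem 3.3.** *Let $n$ be large, $0<\varepsilon\le1/2$, and $\max\{L+\ell,q_0\}\le cn^2$. In either case, suppose an $(L,q_0,q)$-solver is $\varepsilon$-accurate on a Borel set of matrices of probability at least $e^{-\ell}$. Then*
$$q\ge cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{\sqrt{L+\ell}+\log n}\right\}.$$

A randomized setup that succeeds with probability $1/2$ is also covered. Fixing its best seed increases $\ell$ by at most $\log2$.

### 3.3. Matrices with bounded condition number

By Lemma 2.3(c), a bound on the condition number is an event of the kind allowed in Theorem 3.3. Consider the following classes of real $n\times n$ matrices:

- all matrices with singular values in $[1,\kappa]$, for which we put $\chi=\kappa$;
- all symmetric matrices with eigenvalues in $[1,\kappa]$, for which we put $\chi=\sqrt\kappa$.

**Theorem 3.4.** *Let $n$ be large, $0<\varepsilon\le1/2$ and $L,q_0\le cn^2$, and let $\chi$ be at least an absolute constant $\chi_0$. Every $(L,q_0,q)$-solver that is $\varepsilon$-accurate on all of one of these classes satisfies*
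$$q\ge cn\min\{n,\chi_L\log(1/\varepsilon)\},\qquad \chi_L:=\min\left\{\chi,\frac n{\sqrt L+\log n}\right\}.\tag{3}$$
*If also $\chi\le n/\log n$ and $L\le n^2/\chi^2$, the optimal $q$ has order $n\min\{n,\chi\log(1/\varepsilon)\}$, and this order is attained with $L=q_0=0$.*

## 4. A matching method with momentum

We now show that Theorem 3.3 is nearly sharp. Partition $H$ into blocks, with $H_{11}$ of order $n-r$. Let $Z$ be the trailing $r\times r$ block of $H^{-1}$. The solution of $Hy=f$ is
$$y_2=Z(f_2-H_{21}H_{11}^{-1}f_1),\qquad y_1=H_{11}^{-1}(f_1-H_{12}y_2).\tag{4}$$
In both ensembles, $H_{11}$ typically has condition number $O(n^2/r^2)$, so it can be handled by the heavy ball method.

**Algorithm 1** (Heavy ball method with one stored block).

*Setup:* store $Z$, rounded to error $n^{-10}$ in the spectral norm. *Input:* $b$ and $\varepsilon$. Set $x=0$.

1. Compute $f=b-Ax$.
2. Evaluate (4) with the stored block. Replace each application of $H_{11}^{-1}$ by $O((n/r)\log n)$ steps of (2), with $\Lambda=25n$ and $\chi=Cn/r$.
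3. Add $A^*y$ to $x$ in the Gaussian case, and $y$ in the Wishart case.
4. Stop after $\lceil\log(1/\varepsilon)/\log n\rceil$ passes. Otherwise return to Step 1.

**Theorem 4.1.** *Let $n$ be large, $1\le r\le n/2$ and $0<\varepsilon\le1/2$. In either case, Algorithm 1 is $\varepsilon$-accurate on a set of probability at least $0.9$, with*
$$L\le Cr^2\log n,\qquad q_0=0,\qquad q\le C\,\frac{n^2}{r}\log\frac n\varepsilon .$$

Combining the two bounds gives the square-root law.

**Corollary 4.2.** *Let $n$ be large, $0<\varepsilon\le1/n$, $1\le L\le cn^2$ and $q_0\le cn^2$. In either case, let $q^*$ be the least $q$ for which some $(L,q_0,q)$-solver is $\varepsilon$-accurate on a set of probability at least $0.9$. Then*
$$cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{\sqrt L}\right\}\le q^*\le Cn^2\min\left\{1,\frac{\sqrt{\log n}\,\log(1/\varepsilon)}{\sqrt L}\right\}.$$

**Remark 4.3.** Take $\varepsilon=1/n$. With $L=0$, a setup of $cn^2$ exact measurements still leaves a cost of $\Omega(n^2)$ per solve. By contrast, $n$ well-chosen bits reduce the cost to $O((n\log n)^{3/2})$. Thus a useful small preconditioner exists, but it cannot be computed from $cn^2$ measurements.

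## 5. Special cases

### 5.1. Pseudoinverse-free randomized methods

Allow the sampling matrices, stepsizes and momentum parameters in (1) to depend on the setup data, on $b$, and on all earlier sketches. No unbiasedness or independence is required. Under the hypotheses of Theorem 3.4, suppose $k$ steps give an $\varepsilon$-accurate solver for all matrices with singular values in $[1,\kappa]$. Then
$$k\,\min\{p+s,2n\}\ge cn\min\{n,\chi_L\log(1/\varepsilon)\}.$$
Indeed, a step can be implemented with $p+s$ measurements or with two matrix-vector products.

For example, row and column probabilities rounded to $O(\log n)$ bits each require $L=O(n\log n)$. When $\chi_0\le\kappa\le\sqrt{n/\log n}$, no rule for choosing them improves the order of the worst-case measurement count.

### 5.2. Gauss–Seidel and coordinate descent

For positive definite $A$, a directional derivative of $\frac12x^\top Ax-b^\top x$ is one measurement. Hence (3), with $\chi=\sqrt\kappa$, bounds the number of such derivatives that a method must evaluate. This holds with any momentum scheme and any stored change of basis described by $L$ bits.

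### 5.3. Preconditioned Krylov methods

An iteration of CG, GMRES or LSQR uses $O(n)$ measurements, and applying a stored preconditioner uses none. On our two ensembles, Theorem 3.3 shows that halving the residual takes $\Omega(n/(\sqrt L+\log n))$ iterations for every preconditioner of $L\le cn^2$ bits. In particular, $n\operatorname{polylog}n$ bits leave at least $\sqrt n/\operatorname{polylog}n$ iterations. The bound applies equally to incomplete factorizations, hierarchical matrices and learned preconditioners.

## 6. Concluding remarks

On two basic dense ensembles, the best speedup available from $L$ stored bits grows like $\sqrt L$, up to logarithmic factors. In the worst case, under the hypotheses of Theorem 3.4 and with $\chi\le n/\log n$, the first $n^2/\chi^2$ bits give at most a constant speedup.

Three questions remain open. We have not removed the factor $\sqrt{\log n}$ in Corollary 4.2. For $L\gg n^2/\chi^2$, we do not know whether (3) is sharp in the worst case. Finally, our Gaussian argument uses complex geometry. It gives worst-case bounds for real matrices, but not an average-case bound for real nonsymmetric Gaussian matrices.

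## Appendix. Proof of the main results

### A.1. Proof of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* We follow the density method of [11]. The unordered eigenvalues in (a) and (b) have densities [12]
$$\frac1{Z_{k,d}}\prod_i\lambda_i^de^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad \frac1{\widehat Z_{n,a}}\prod_i\lambda_i^ae^{-\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|,$$
where
$$Z_{k,d}=k!\prod_{j=0}^{k-1}j!\,(j+d)!,\qquad \widehat Z_{n,a}=\prod_{j=0}^{n-1}\frac{\Gamma(\frac{j+3}2)\Gamma(a+1+\frac j2)}{\Gamma(\frac32)}.$$

(a) Let $Y$ be the sum in question. Bound the difference between each of the $h$ smallest eigenvalues and each remaining eigenvalue by the latter. For $\beta>0$ this gives
$$\beta^{h(h+d)}\,\mathbb Ee^{-\beta Y}\le\binom kh\frac{Z_{k-h,d+2h}Z_{h,d}}{Z_{k,d}}=\prod_{i=0}^{h-1}\frac{(k+d+i)!\,i!}{(k-h+i)!\,(h+d+i)!}\le\left(\frac{2e(k+d)}{h+d}\right)^{h(h+d)}.$$
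Apply Markov's inequality with $\beta=h(h+d)/y$.

(b) The same bound on differences, together with orthogonal invariance, gives the claim with the constant
$$\frac{n\widehat Z_{n-1,a+1}}{\widehat Z_{n,a}}=\frac{n\,\Gamma(\frac32)\Gamma(a+1+\frac n2)}{\Gamma(1+\frac n2)\Gamma(a+1)\Gamma(a+\frac32)}\le(Cn/a^2)^{a+1}.$$

(c) For $y=0$, use the standard bound on the norm of a Gaussian matrix [24]. Shifting all eigenvalues by $y$ multiplies either density by at least $e^{-ny}$. ∎

*Proof of Lemma 2.4.* Put $\rho=1-1/\chi$. For an eigenvalue $\lambda$, write $1+\rho^2-\lambda/\Lambda=2\rho\cos\theta$ with $0\le\theta\le\pi/2$. The error recurrence, with $e_0=e_1=1$, gives
$$e_k(\lambda)=\rho^k\left(\cos k\theta+(\rho^{-1}-\cos\theta)\frac{\sin k\theta}{\sin\theta}\right).$$
The bracket has modulus at most $1+k(\rho^{-1}-1)+\tan(\theta/2)\le2+2k/\chi$. ∎

### A.2. Proof of Theorem 3.1: The Gaussian case

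We write $G$ for the matrix, and put $\bar G=\Pi_VG$ and $\widetilde G=G-\bar G$. For $\eta>0$ define
$$X_\eta=\eta^2(GG^*+\eta^2I)^{-1},\qquad Y_\eta=\eta^2(G^*G+\eta^2I)^{-1},$$
$$N_\eta=\operatorname{Tr}Y_\eta,\qquad D_\eta=\sum_{i=1}^q\operatorname{Tr}(M_i^*X_\eta M_iY_\eta).$$
Thus $N_\eta$ is a smoothed count of the singular values below $\eta$. The quantity $D_\eta$ measures how much of the corresponding block has been observed.

Let $\phi_\eta(G)=\log\det(G^*G+\eta^2I)$. Let $\partial_M$ and $\bar\partial_M$ be the Wirtinger derivatives in $z$ along $G+zM$ at $z=0$. Direct differentiation gives
$$\partial_M\phi_\eta=\eta^{-2}\operatorname{Tr}(Y_\eta G^*M),\qquad \bar\partial_M\partial_M\phi_\eta=\eta^{-2}\operatorname{Tr}(M^*X_\eta MY_\eta)\ge0.\tag{5}$$
The first expression is linear in $M$ and equals $n-N_\eta$ at $M=G$. The second sums to $\eta^{-2}N_\eta^2$ over an orthonormal basis of $\mathbb C^{n\times n}$. We use the integration by parts formula $\mathbb E[gF]=\mathbb E[\partial F/\partial\bar g]$ for a standard complex Gaussian $g$.

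**Lemma A.1.** *For $y\ge0$, we have $\mathbb P(N_\eta\ge\eta\sqrt n+y)\le e^{-2y^2}$.*

*Proof.* Write $N=N_\eta$. Summing over an orthonormal basis gives
$$\sum_M\bar\partial_MN\,\partial_M\phi_\eta=-\sum_i\frac{\eta^2\sigma_i^2}{(\sigma_i^2+\eta^2)^3}\ge-\frac N{4\eta^2},$$
where $\sigma_i$ are the singular values of $G$. For $\theta\ge0$, integration by parts therefore yields
$$\eta^2\,\mathbb E[(n-N)e^{\theta N}]\ge\mathbb E[(N^2-\theta N/4)e^{\theta N}].$$
Put $\mu=\frac d{d\theta}\log\mathbb Ee^{\theta N}$. By Jensen's inequality, $\mu^2-\theta\mu/4\le\eta^2n$, so $\mu\le\eta\sqrt n+\theta/4$. Hence $\log\mathbb Ee^{\theta N}\le\theta\eta\sqrt n+\theta^2/8$. Apply Markov's inequality with $\theta=4y$. ∎

The next lemma shows that the bottom block is almost unobserved, even after conditioning on a rare transcript.

**Lemma A.2.** *Let $t\ge1$, let $\mathcal S\in\mathcal F$ satisfy $\mathbb P(\mathcal S)\ge e^{-t^2}$, and put $\mathbb Q=\mathbb P(\cdot\mid\mathcal S)$. Suppose that*
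$$0<\gamma\le\tfrac1{10},\qquad 2(q+t^2)\le\gamma^3n^2,\qquad 2t/\gamma\le r\le\gamma n.$$
*Then, for $\eta=r/\sqrt n$,*
$$\mathbb Q\big(r/2\le N_\eta\le2r,\ D_\eta\le\sqrt\gamma\,r^2\big)\ge1-27\sqrt\gamma.$$

*Proof.* By Lemma A.1, $\mathbb Q(N_\zeta\ge\zeta\sqrt n+t+y)\le e^{-2y^2}$ for every $\zeta>0$. Consequently
$$\|(N_\zeta-\zeta\sqrt n)_+\|_{L^2(\mathbb Q)}\le2t\le\gamma r.\tag{6}$$
In particular, $\mathbb E_{\mathbb Q}N_\zeta\le2\zeta\sqrt n$ for $\zeta\ge\eta$. By Lemma 2.2, $\mathbb E\exp(\|\bar G\|_F^2/2)=2^q$. Jensen's inequality then gives $\mathbb E_{\mathbb Q}\|\bar G\|_F^2\le2(q+t^2)\le\gamma^3n^2$.

Under $\mathbb Q$, given $\mathcal F$, the matrix $\widetilde G$ is still a standard Gaussian on $V^\perp$. Integrating by parts in $V^\perp$ gives
$$\eta^{-2}\,\mathbb E_{\mathbb Q}[N_\eta^2-D_\eta]=n-\mathbb E_{\mathbb Q}N_\eta-\operatorname{Re}\mathbb E_{\mathbb Q}\,\partial_{\bar G}\phi_\eta.\tag{7}$$

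To bound the last term, consider $f(z)=\mathbb E_{\mathbb Q}\phi_\eta(z\bar G+\widetilde G)$. This function is subharmonic by (5). It is radial because $\phi_\eta$ and the conditional law of $\widetilde G$ are invariant under unit scalars. Hence $f$ is convex in $\log|z|$, and
$$2\operatorname{Re}\mathbb E_{\mathbb Q}\,\partial_{\bar G}\phi_\eta=f'(1)\le\frac{f(2)-f(1)}{\log2}.$$
Take $\zeta=\gamma\sqrt n\ge\eta$. Since $\phi_\eta\le\phi_\zeta$ and $\log\det$ is concave,
$$\phi_\eta(G+\bar G)-\phi_\eta(G)\le\int_\eta^\zeta\frac{2N_y}y\,dy+\frac{2\|\bar G\|_F\sqrt{N_\zeta}}\zeta+\frac{\|\bar G\|_F^2}{\zeta^2}.$$
The expectation of the right side is at most $(4+2\sqrt2+1)\gamma n\le8\gamma n$. So the last term of (7) is at most $6\gamma n$. As $\mathbb E_{\mathbb Q}N_\eta\le2\gamma n$, we obtain
$$\mathbb E_{\mathbb Q}[N_\eta^2-D_\eta]\ge(1-8\gamma)r^2.$$

Let $p=\mathbb Q(N_\eta<r/2)$. Write $N_\eta=\min\{N_\eta,r\}+(N_\eta-r)_+$. By (6),
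$$\mathbb E_{\mathbb Q}N_\eta^2\le\big(\sqrt{1-3p/4}+\gamma\big)^2r^2\le(1-3p/4+3\gamma)r^2.$$
Therefore $p\le15\gamma$ and $\mathbb E_{\mathbb Q}D_\eta\le11\gamma r^2$. Also $\mathbb Q(N_\eta>2r)\le\gamma^2$ by (6). Markov's inequality for $D_\eta$ completes the proof. ∎

We next find a nearby matrix that has the same measurements and a large kernel. This step is deterministic.

**Lemma A.3.** *Let $\eta,r>0$. Suppose $N_{\eta/40}\ge r/80$, $N_\eta\le2r$ and $D_{400\eta}\le10^{-9}r^2$. Then some $G'\in G+V^\perp$ satisfies*
$$\|G'-G\|_F^2\le832\,\eta^2r,\qquad\dim\ker G'\ge r/1280.$$

*Proof.* Put $g(A)=\sum_i(\eta-\sigma_i(A))_+^2$. Let $G'$ maximize
$$g(A)-\tfrac18\|A-G\|_F^2\quad\text{over }A\in G+V^\perp.\tag{8}$$
Let $j$ be the number of singular values of $G'$ below $\eta$.

*Step 1: size estimates.* The singular values of $G$ above $\eta/2$ contribute at most $5N_\eta/40^2\le r/160$ to $N_{\eta/40}$. So at least $r/160$ singular values are at most $\eta/2$, and $g(G)\ge\eta^2r/640$. Comparing $G'$ with $G$ in (8) gives
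$$j\ge r/640,\qquad\|G'-G\|_F^2\le8\eta^2j.$$
At most $26N_\eta\le52r$ singular values of $G$ are at most $5\eta$. Mirsky's inequality $\sum_i(\sigma_i(G')-\sigma_i(G))^2\le\|G'-G\|_F^2$ now gives $j\le52r+j/2$. Thus $j\le104r$, which proves the distance bound.

*Step 2: the bottom block of $G'$ is almost unobserved.* Let $P$ and $Q$ be the left and right singular projections of $G'$ for these $j$ values. Write $X=X_{400\eta}$ and $Y=Y_{400\eta}$, both defined from $G$. We have $\|GQ\|_F\le4\eta\sqrt j$ and
$$(I-Y^{1/2})^2\preceq I-Y\preceq G^*G/(400\eta)^2.$$
Hence $\|(I-Y^{1/2})Q\|_F^2\le10^{-4}j$. The same bound holds for $P(I-X^{1/2})$. Decompose
$$PM_iQ=PX^{1/2}M_iY^{1/2}Q+P(I-X^{1/2})M_iQ+PX^{1/2}M_i(I-Y^{1/2})Q.$$
Bessel's inequality gives $\sum_i\|EM_iF\|_F^2\le\|E\|_F^2\|F\|_F^2$ for all $E,F$. Therefore
$$\sum_i\|PM_iQ\|_F^2\le3D_{400\eta}+6\cdot10^{-4}j^2\le j^2/400.$$
Let $\Pi(M)=PMQ$, and let $\mathcal T=\Pi\,\Pi_V\Pi$ act on the range of $\Pi$. We have shown that $\operatorname{Tr}\mathcal T\le j^2/400$. So the span $\mathcal L$ of its eigenvectors with eigenvalue at most $1/21$ has real codimension at most $42j^2/400<j^2/4$.

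*Step 3: an improving direction.* Suppose at least $j/2$ singular values of $G'$ lie in $(0,\eta)$. In singular bases, write $G'=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1$ of order $j$ and $\Sigma_2\succeq\eta I$. The Hermitian matrices supported on the positive part of $\Sigma_1$ form a real space of dimension at least $j^2/4$. Hence some nonzero member $K$ of this space lies in $\mathcal L$.

Put $W=\Pi_{V^\perp}(I-\mathcal T)^{-1}K$, with the inverse taken on $\mathcal L$. Then $\Pi W=K$ and $\|W\|_F^2\le\frac{21}{20}\|K\|_F^2$. Thus
$$W=K+E\in V^\perp,\qquad\Pi E=0,\qquad\|E\|_F^2\le\|K\|_F^2/20.$$

For a function $F$ and small $s>0$, write $\nabla^2_sF[U]=F(G'+sU)+F(G'-sU)-2F(G')$. We have $g=n\eta^2-2\eta\|\cdot\|_*+\Phi$, where
$$\Phi(A)=\max_{\|U\|\le\eta}\big(2\operatorname{Re}\langle U,A\rangle-\|U\|_F^2\big)=\|A\|_F^2-\sum_i(\sigma_i(A)-\eta)_+^2.$$
Both $\Phi$ and $\|\cdot\|_F^2-\Phi$ are convex. So $\nabla_s^2\Phi[U]$ is even and convex in $U$, and is at most $2s^2\|U\|_F^2$. Equality holds at $U=K/2$ for small $s$. It follows that
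$$\nabla_s^2\Phi[W]\ge2\nabla_s^2\Phi[K/2]-\nabla_s^2\Phi[E]\ge s^2\big(\|K\|_F^2-2\|E\|_F^2\big).$$

For the nuclear norm, set
$$R=\begin{pmatrix}0\\\Sigma_2^{1/2}\end{pmatrix},\qquad R_1=\begin{pmatrix}E_{12}\\E_{22}\end{pmatrix}\Sigma_2^{-1/2},\qquad R_2=\begin{pmatrix}E_{21}^*\\0\end{pmatrix}\Sigma_2^{-1/2}.$$
Then $\|R_1\|_F^2+\|R_2\|_F^2\le\|E\|_F^2/\eta$ and
$$G'\pm sW=\big(\operatorname{diag}(\Sigma_1,0)\pm sK\big)+(R\pm sR_1)(R\pm sR_2)^*-s^2R_1R_2^*.$$
The first term is positive semidefinite for small $s$, so its nuclear norm is its trace. Apply $\|U_1U_2^*\|_*\le\frac12(\|U_1\|_F^2+\|U_2\|_F^2)$ to the other two terms. This gives $\nabla_s^2\|\cdot\|_*[W]\le2s^2\|E\|_F^2/\eta$.

The second difference of (8) along $W$ is therefore at least
$$s^2\big(\|K\|_F^2-6\|E\|_F^2-\tfrac14\|W\|_F^2\big)>0.$$
This contradicts maximality. Hence $\dim\ker G'>j/2\ge r/1280$. ∎

The next two lemmas turn distance into probability.

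**Lemma A.4.** *Let $\mathcal Z\subset\mathbb C^m$ be a nonempty algebraic set whose irreducible components have codimension at most $d$. Let $\pi(x)$ be the nearest point of $\mathcal Z$, defined for almost every $x$, and let $\mu$ be the standard Gaussian measure. Suppose that $\|x-\pi(x)\|\le\rho$ and $\|\pi(x)\|^2\le\|x\|^2+a$ on a measurable set $\Omega$, where $a\ge0$. Then, for $0<s<1$,*
$$\mu\{x:\operatorname{dist}(x,\mathcal Z)\le s\rho\}\ge s^{2d}e^{-a}\mu(\Omega).$$

*Proof.* The map $\pi$ is semialgebraic, so it is $C^1$ on an open set of full measure.

We first show that $z=\pi(x)$ is a regular point for almost every $x$. We have $\operatorname{Re}\langle x-z,v\rangle\le0$ for all $v$ in the tangent cone at $z$. This is a complex cone of dimension $k=\dim_z\mathcal Z$ [7]. So $x-z$ is orthogonal to it and lies in a complex subspace of dimension at most $m-k$. The singular points of local dimension $k$ form a set of complex dimension less than $k$. Hence the points with a singular nearest point form a semialgebraic set of real dimension less than $2m$.

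At a regular point, let $\mathcal A$ be the shape operator in the normal direction $x-z$. Differentiating the normality condition shows that $d\pi$ equals $(I-\mathcal A)^{-1}$ on the tangent space and vanishes on the normal space. By minimality, $I-\mathcal A\succ0$. On a complex submanifold, $\mathcal A$ anticommutes with multiplication by $i$. Its eigenvalues are therefore $\pm\nu_1,\dots,\pm\nu_k$, with $|\nu_l|<1$. The real Jacobian of $T(x)=sx+(1-s)\pi(x)$ is then
$$s^{2(m-k)}\prod_{l=1}^k\frac{1-s^2\nu_l^2}{1-\nu_l^2}\ge s^{2d}.$$

Nearest-point maps satisfy $\operatorname{Re}\langle x-x',\pi(x)-\pi(x')\rangle\ge0$, so $T$ is injective. On $\Omega$ we have $\operatorname{dist}(Tx,\mathcal Z)\le s\rho$ and $\|Tx\|^2\le\|x\|^2+a$. The change of variables formula completes the proof. ∎

**Lemma A.5.** *Fix $V$. Let $\Theta$ consist of the matrices of Frobenius norm one of the form $\Pi_{V^\perp}W$ with $\operatorname{rank}W\le h$. For a standard Gaussian $\widetilde G$ on $V^\perp$,*
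$$\mathbb E\sup_{U\in\Theta}\operatorname{Re}\langle U,\widetilde G\rangle\le C\sqrt{nh}.$$

*Proof.* Take $N$ points of $\Theta$ at mutual distance at least $\xi$. A Gaussian hyperplane separates a given pair with probability at least $\xi/\pi$. Put $v=4nh$ and $m=v+\lceil2\pi\xi^{-1}\log N\rceil$. By a union bound, some $m$ hyperplanes give the points distinct strict sign patterns.

Writing $W=U_1U_2^*$, these are sign patterns of $m$ real quadratic polynomials in $v$ variables. Warren's theorem [25] bounds the number of such patterns by $(8em/v)^v$. Hence $\log N\le Cv\log(C/\xi)$. Dudley's inequality [24] bounds the expectation by $C\int_0^2\sqrt{v\log(C/\xi)}\,d\xi$. ∎

*Proof of Theorem 3.1 in the Gaussian case.* Suppose $\mathbb P(\|Gx-b\|\le\epsilon)>e^{-t^2}$. We show that $\epsilon\ge e^{-Ct}$.

Append the $n$ measurements that reveal $Gx$. Since $\delta n\ge1$, we now have $q\le2\delta n^2$. For sufficiently large $R$, the event
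$$\mathcal S=\{\|Gx-b\|\le\epsilon,\ \|x\|\le R\}\in\mathcal F$$
has probability at least $e^{-t^2}$. Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal S)$ and set
$$\gamma=10^{-30},\quad h=\lceil t/\gamma\rceil,\quad r=1280h,\quad\eta=r/\sqrt n,\quad\rho^2=832r^3/n.$$
If $\delta$ is small enough, Lemma A.2 applies with each of $r/40$, $r$ and $400r$. Define
$$\mathcal Z=\{z\in V^\perp:\dim\ker(\bar G+z)\ge h\}.$$
The matrices of corank at least $h$ form an irreducible variety of codimension $h^2$. So every component of $\mathcal Z$ has codimension at most $h^2$ in $V^\perp$. By Lemmas A.2, A.3 and A.5, with $\mathbb Q$-probability at least $1/2$,
$$\operatorname{dist}(\widetilde G,\mathcal Z)\le\rho\qquad\text{and}\qquad\sup_{U\in\Theta}\operatorname{Re}\langle U,\widetilde G\rangle\le C\sqrt{nh}.\tag{9}$$

Let $z=\pi(\widetilde G)$, and let the columns of $U_0\in\mathbb C^{n\times h}$ be orthonormal null vectors of $\bar G+z$. The affine space $z+\{z'\in V^\perp:z'U_0=0\}$ lies in $\mathcal Z$. Thus $z-\widetilde G$ is orthogonal to its direction space. This means that $z-\widetilde G=\Pi_{V^\perp}(W_0U_0^*)$ for some $W_0$. On the event (9), it follows that
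$$\|z\|_F^2-\|\widetilde G\|_F^2\le2C\rho\sqrt{nh}+\rho^2\le Ch^2.$$

Let $d_h(G)^2$ be the sum of the $h$ smallest squared singular values of $G$. By the Eckart–Young theorem, $d_h(G)\le\operatorname{dist}(\widetilde G,\mathcal Z)$. Apply Lemma A.4 conditionally on $\mathcal F$ and average over $\mathcal S$. This gives
$$\mathbb P(\mathcal S,\ d_h(G)\le s\rho)\ge\tfrac12e^{-t^2}e^{-Ch^2}s^{2h^2}.\tag{10}$$

For an upper bound, let $U_1$ contain the left singular vectors for the $h$ smallest singular values of $G$. On the event in (10), $\|U_1^*b\|\le\epsilon+s\rho R$. Given $G$, the vector $U_1^*b$ is a standard Gaussian in $\mathbb C^h$. By Lemma 2.3(a), the left side of (10) is at most
$$(Cs^2)^{h^2}(\epsilon+s\rho R)^{2h}.$$
Divide by $s^{2h^2}$ and let $s\to0$. We obtain $\epsilon^{2h}\ge e^{-Ch^2}$. Since $h\le2t/\gamma$, this gives $\epsilon\ge e^{-Ct}$. Any $C_0>C$ proves the claim. ∎

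### A.3. Proof of Theorem 3.1: The Wishart case

Here log-concavity replaces complex analysis. In the next two lemmas, $3\le a\le n$, and $V\subset\mathbb S^n$ is a fixed subspace that contains $I$ and has orthonormal basis $M_1,\dots,M_q$. The matrix $B$ has density proportional to $(\det B)^a$ on the positive definite part of $I+V^\perp$. This set is bounded, because $\operatorname{Tr}B=n$. The density, extended by zero, is $C^2$. Given $B$, let $z\sim\mathcal N(0,B^{-1})$.

**Lemma A.6.** *For $0\preceq P\preceq I$,*
$$\mathbb E\operatorname{Tr}(PB^{-1})\le\frac Ca(n\operatorname{Tr}P+q),\qquad\mathbb E[\operatorname{Tr}(PB^{-1})\mid z]\le\frac Ca(n\operatorname{Tr}P+q+\|z\|^2).$$
*In the second bound, $P$ may depend on $z$.*

*Proof.* For the first bound, put $a'=a$ and replace $z$ by $0$. For the second, put $a'=a+\frac12$. Let $\beta=a'+\frac{n+1}2$ and $K=\beta I+\frac12zz^\top$. Let $f$ be the probability density on the positive definite cone proportional to $(\det B)^{a'}e^{-\operatorname{Tr}(KB)}$. The law in question is the normalized restriction of $f$ to $I+V^\perp$.

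Put $F(\Sigma)=\int_{V^\perp}f(\Sigma+\Delta)\,d\Delta$. Marginals of log-concave densities are log-concave [19], so $F$ is a log-concave probability density on $V$. Let its maximum $F_*$ be attained at $y_*$. Then
$$\mathbb E_f\sqrt{F_*/F}=\int_V\sqrt{F_*F(y)}\,dy\le\int_VF\Big(\frac{y+y_*}2\Big)dy=2^q.$$

Set $\Sigma=I-P/2$. Let $\nu$ be the Wishart law with exponent $a'$ and mean $\Sigma$. Its relative entropy with respect to $f$ is
$$J=\operatorname{Tr}(K\Sigma)-\beta n-\beta\log\det(K\Sigma/\beta)\le\beta\operatorname{Tr}P+\|z\|^2/2.$$
Use Jensen's inequality and the entropy inequality $\mathbb E_\nu\psi\le J+\log\mathbb E_fe^\psi$ to get
$$\log\frac{F_*}{F(\Sigma)}\le\mathbb E_\nu\log\frac{F_*}F\le2J+2q\log2.$$
By concavity, the derivative of $\log F$ at $I$ in the direction $P$ is at most $2\log(F(I)/F(\Sigma))\le4J+3q$. This derivative equals $a'\mathbb E\operatorname{Tr}(PB^{-1})-\operatorname{Tr}(KP)$, with the expectation under the law in question. Both bounds follow. ∎

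**Lemma A.7.** *There is an absolute $\theta\in(0,1/4)$ with the following property. Suppose $q/n^2+1/a\le\theta$. Let $P_0$ be an orthogonal projection of rank at least $(1-\theta)n$, and let $w\sim\mathcal N(0,I)$ be independent of $B$. Then*
$$\mathbb P\Big(w^\top P_0B^{-1}P_0w\ge\frac{n^2}{as}\Big)\ge(cs)^{a+1}\qquad(0<s\le1).$$

*Proof.* Put $\tau=n^2/a$. The constants below do not depend on $\theta$.

*Step 1: moments.* Lemma A.6 gives $\mathbb E\|z\|^2\le C\tau$. Integrating the divergence of $\Delta\det(I+\Delta)^a$ over $V^\perp$ gives
$$\mathbb E\|z\|^2=\mathbb E\operatorname{Tr}B^{-1}=n+\frac{\dim V^\perp}a\ge\frac\tau4.$$
The fourth moment of $\|z\|$ is finite, because $\det B\cdot\operatorname{Tr}B^{-1}$ is bounded. Moreover,
$$\mathbb E\|z\|^4\le3\,\mathbb E\big[\|z\|^2\operatorname{Tr}B^{-1}\big]\le\frac Ca\big(n^2\,\mathbb E\|z\|^2+\mathbb E\|z\|^4\big).$$
For small $\theta$ this yields $\mathbb E\|z\|^4\le C\tau^2$. Taking $P=zz^\top/\|z\|^2$ in Lemma A.6 now gives
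$$\mathbb E\operatorname{Tr}B^{-2}=\mathbb E\,z^\top B^{-1}z\le C\theta\tau^2.\tag{11}$$

Next put $P_z=\sum_iM_izz^\top M_i$ and $\Lambda=\sum_iM_i^2$. Bessel's inequality gives $P_z\preceq\|z\|^2I$ and $\Lambda\preceq nI$, and we have $\operatorname{Tr}\Lambda=q$. The first bound of Lemma A.6 gives $\mathbb E\operatorname{Tr}P_z=\mathbb E\operatorname{Tr}(\Lambda B^{-1})\le Cnq/a$. The second bound then gives
$$\sum_i\mathbb E\operatorname{Tr}(M_iB^{-1}M_iB^{-1})=\mathbb E\operatorname{Tr}(P_zB^{-1})\le\frac Ca\Big(\frac{n^2q}a+q\tau+\tau^2\Big)\le C\theta\tau^2.\tag{12}$$

*Step 2: a direction that is nearly of rank one.* Let $\Delta=\Pi_{V^\perp}(ww^\top)$, $v=B^{-1/2}w$ and $v_0=B^{-1/2}P_0w$. Since $I\in V$,
$$K:=B^{-1/2}\Delta B^{-1/2}=vv^\top-E,\qquad E=B^{-1}+B^{-1/2}\Pi_V(ww^\top-I)B^{-1/2}.$$
The variables $\langle M_i,ww^\top-I\rangle$ are centered and uncorrelated, with variance $2$. So (11) and (12) give $\mathbb E\|E\|_F^2\le C\theta\tau^2$. Note that $v$ has the same law as $z$. Integrating the second derivative of $(\det B)^a$ in the direction $\Delta$ gives
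$$\mathbb E(\operatorname{Tr}K)^2=a^{-1}\mathbb E\|K\|_F^2\le C\theta\tau^2.$$
Lemma A.6 also gives $\mathbb E\|v-v_0\|^2\le C\theta\tau$.

By the Paley–Zygmund inequality, $\mathbb P(\|v\|^2\ge\tau/8)\ge c_1$ for an absolute $c_1>0$. Fix $\theta$ so small that, with probability at least $c_1/2$,
$$\|v\|^2\ge\frac\tau8,\qquad\max\{\|E\|_F,|\operatorname{Tr}K|\}\le\frac{\|v\|^2}{100},\qquad\|v-v_0\|\le\frac{\|v\|}{10}.\tag{13}$$

*Step 3: resampling along the line.* Assume (13). Let $(\mu,u)$ be the top eigenpair of $K$, with $\|u\|=1$, and write the other eigenvalues as $\mu\nu_i$. Then $\mu\ge0.99\|v\|^2$ and $\langle u,v\rangle^2\ge0.98\|v\|^2$. Hence $\langle u,v_0\rangle^2\ge\tau/32$. The Hoffman–Wielandt inequality and the trace bound give
$$\sum_i\nu_i^2\le50^{-2},\qquad\Big|1+\sum_i\nu_i\Big|\le50^{-1}.$$
Put $B_y=B-(y/\mu)\Delta$ and
$$\varphi(y)=\frac{\det B_y}{\det B}=(1-y)\prod_i(1-y\nu_i).$$
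Wherever $B_y\succ0$, we have $y<1$ and $\varphi(y)\le(1-y)e^{y+|y|/2}\le3e^{-|y|/4}$. For $0\le y<1$, we have $B_y\succ0$ and $\varphi(y)\ge1-y$, because $\log(1-\xi)\ge-\xi-\xi^2$ for $|\xi|\le1/2$.

Now resample $B$ from its conditional law given $w$ and the line $B+\mathbb R\Delta$. This preserves the joint law of $(B,w)$. The new parameter $y$ has density proportional to $\varphi^a$. So it falls in $[1-s/32,1)$ with probability at least $(cs)^{a+1}$. For such $y$,
$$w^\top P_0B_y^{-1}P_0w=v_0^\top(I-yK/\mu)^{-1}v_0\ge\frac{\langle u,v_0\rangle^2}{1-y}\ge\frac\tau s.$$
Averaging over the event (13) proves the lemma. ∎

*Proof of Theorem 3.1 in the Wishart case.* Set $a_0=\lceil2/\theta\rceil$. Fix $\epsilon$ and a budget $q$. Let $p(k,a)$ be the supremum of $\mathbb P(\|Ax-b\|\le\epsilon)$ over algorithms with $q$ measurements, for independent $A\sim\mathcal W_{k,a}$ and $b\sim\mathcal N(0,I_k)$. We claim that
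$$p(k,a)\le e^{Ca}\,\epsilon\,p(k-1,a+1)+e^{-k^2}\tag{14}$$
whenever $a_0\le a\le k$ and $q+k+1\le\theta k^2/2$.

Fix an algorithm and let $\mathcal S=\{\|Ax-b\|\le\epsilon,\ \|x\|\le R\}$. For the analysis only, append measurements of $Ax$ and $\operatorname{Tr}A$. Then $\mathcal S\in\mathcal F$ and $I\in V$. The trace has a gamma law with shape at most $2k^2$, so $\mathbb P(\operatorname{Tr}A>5k^2)\le e^{-k^2}$.

Condition on $\mathcal F$ and assume $\operatorname{Tr}A\le5k^2$. Let $A_0$ maximize the determinant over the positive definite part of $A+V^\perp$. Then $A_0^{-1}\in V$. By Lemma 2.2, $B=A_0^{-1/2}AA_0^{-1/2}$ has the law considered in Lemma A.7, for the subspace $A_0^{1/2}VA_0^{1/2}$, which contains $I$.

Let $P_0$ be the spectral projection of $A_0$ for eigenvalues at most $5k/\theta$. Its rank is at least $(1-\theta)k$, since $\operatorname{Tr}A_0=\operatorname{Tr}A$. Moreover,
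$$w^\top P_0B^{-1}P_0w=\tilde w^\top A^{-1}\tilde w,\qquad\tilde w=A_0^{1/2}P_0w,$$
and $\tilde w$ has covariance at most $(5k/\theta)I$. By Anderson's inequality [2], enlarging the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set. So for an independent $g\sim\mathcal N(0,I)$, Lemma A.7 gives
$$\mathbb P\Big(\mathcal S,\ g^\top A^{-1}g\ge\frac k{as}\Big)\ge(cs)^{a+1}\big(\mathbb P(\mathcal S)-e^{-k^2}\big).\tag{15}$$

Let $\lambda\le\lambda_2$ be the two smallest eigenvalues of $A$, and write $A=\lambda uu^\top+A'$. The variable $\xi=\langle u,g\rangle$ is standard normal and is independent of $A$, $b$ and the seed. The event in (15) requires
$$\lambda\le2as\xi^2/k\qquad\text{or}\qquad\lambda_2\le2as\|g\|^2/k.$$
For fixed $k$ and $a$, the eigenvalue density shows that the second alternative has probability $O(s^{2a+2})$.

For the first alternative, use the dominating measure of Lemma 2.3(b). Fix $\lambda$, $u$ and $\langle u,b\rangle$. The original algorithm then becomes an algorithm with $q$ measurements for $A'$ and the projection of $b$ onto $u^\perp$. The event $\mathcal S$ requires it to succeed, and also requires $|\langle u,b\rangle|\le\epsilon+\lambda R$. So this alternative contributes at most
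$$\Big(\frac{Ck}{a^2}\Big)^{a+1}p(k-1,a+1)\ \mathbb E\int_0^{2as\xi^2/k}\lambda^a(\epsilon+\lambda R)\,d\lambda.$$
We have $\mathbb E|\xi|^{2a+2}\le(Ca)^{a+1}$. Divide by $s^{a+1}$, let $s\to0$, and then let $R\to\infty$. This proves (14).

Finally, let $q\le\delta n^2$, $h=\lceil t\rceil$ and $\epsilon=e^{-C_0t}$. For small $\delta$, inequality (14) applies at $(n-j,a_0+j)$ for all $0\le j<h$, and $h\le n/2$. For large $C_0$, each factor $e^{Ca}\epsilon$ is at most $e^{-2t}$. Iterating gives
$$p(n,a_0)\le e^{-2t^2}+2e^{-n^2/4}\le e^{-t^2}.\qquad∎$$

### A.4. Proof of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Put
$$t=\sqrt{L+\ell}+\log n,\qquad J=\left\lceil\frac{(C_0+1)t}{\log(1/\varepsilon)}\right\rceil.$$
For large $n$ and small $c$, we have $1\le t\le\delta n$.

We build an algorithm with no stored string. It guesses the string uniformly and runs the setup once. It then performs $4J$ rounds of iterative refinement, starting from $x=0$. In each round it calls the solver on the current residual and evaluates the new residual with $n$ measurements. It keeps the correction only if the residual decreases. Calls are stopped at their budgets, so the total cost is at most $q_0+4J(q+n)$.

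With probability at least $2^{-L}e^{-\ell}/2$, the guess is correct, $A$ lies in the given set, and $\|b\|\le\sqrt{2n}\le e^t$. In that case, each round reduces the residual by a factor $\varepsilon$ with conditional probability at least $1/2$. By Markov's inequality for the waiting time, at least $J$ rounds succeed with probability at least $1/2$. Therefore
$$\mathbb P\big(\|Ax-b\|\le e^{-C_0t}\big)\ge2^{-L}e^{-\ell}/4>e^{-t^2}.$$
Theorem 3.1 forces $q_0+4J(q+n)>\delta n^2$. Since $q_0\le\delta n^2/2$,
$$q+n\ge\frac{\delta n^2}{8J}\ge c_2n^2\min\{1,\log(1/\varepsilon)/t\}$$
for an absolute $c_2>0$. For large $n$ and small $c$, the right side is at least $2n$. This proves the theorem. ∎

*Proof of Theorem 3.4.* In dimension $k$, put $y=50k/\chi^2$. By Lemma 2.3(c), the spectrum of $H$ lies in $[y,\chi^2y]$ with probability at least $e^{-\ell}$, where $\ell=50k^2/\chi^2+1$.

For the positive definite class, take $k=n$ in the Wishart case and apply the solver to $A/y$.

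For the general class, take $k=\lfloor n/2\rfloor$ in the Gaussian case and apply the solver to
$$y^{-1/2}\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\\operatorname{Im}A&\operatorname{Re}A\end{pmatrix}.$$
If $n$ is odd, append a diagonal entry $1$. A real measurement of this matrix is determined by one complex measurement of $A$, and relative residuals are preserved.

For $\chi\ge\chi_0$, Theorem 3.3 applies in both cases. It gives (3), because $\sqrt{L+\ell}+\log k\le Cn/\chi_L$.

Under the additional hypotheses, $\chi_L\ge\chi/2$. For the upper bound, either read all $n^2$ entries or apply Lemma 2.4 with $K=A$ or $K=AA^\top$. In the latter case, output $A^\top y^k$. This uses $O(n\chi\log(1/\varepsilon))$ measurements. ∎

### A.5. Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* In the Gaussian case, $H_{11}=\Gamma\Gamma^*$ with $\Gamma$ of size $(n-r)\times n$. In the Wishart case, $H_{11}\sim\mathcal W_{n-r,a_0+r/2}$. By Lemma 2.3, with probability at least $0.9$,
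$$\|H\|\le25n,\qquad\lambda_{\min}(H)\ge c/n,\qquad\lambda_{\min}(H_{11})\ge cr^2/n.$$
On this event, every matrix in (4) has norm at most $Cn$. Thus $O(\log n)$ bits per entry suffice to store $Z$. By Lemma 2.4, $O((n/r)\log n)$ steps of (2) apply a fixed matrix within $n^{-10}$ of $H_{11}^{-1}$.

Each term of (4), when expanded, has at most five matrix factors. Hence Step 2 applies a linear map $R$ with
$$\|I-HR\|\le Cn^{-5}\le1/n.$$
Each pass therefore reduces the residual by a factor $1/n$ and uses $O((n^2/r)\log n)$ measurements. Multiplying by the number of passes gives the claim. ∎

*Proof of Corollary 4.2.* The lower bound follows from Theorem 3.3 with $\ell=1$, since $\log(1/\varepsilon)\ge\log n$. For the upper bound, reading the matrix always gives $q^*\le n^2$. This is enough when $L\le C\log n$. Otherwise, apply Theorem 4.1 with $r=\lfloor\sqrt{L/(C\log n)}\rfloor$. ∎
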